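\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\renewcommand{\labelenumi}{(\alph{enumi})}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\MM}{\mathcal M}
\newcommand{\UU}{\mathcal U}
\newcommand{\xf}{\mathbf x}
\newcommand{\yf}{\mathbf y}
\newcommand{\zf}{\mathbf z}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{On-line denoising of $\beta$-expansions\\ and the Mahler measure of the base}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An A/D converter in a base $\beta\in(1,2)$ tolerates an imprecise comparator, but its output can have larger Kolmogorov complexity than the binary expansion of its input. We study how much of this excess can be removed by a multitape Turing machine working in linear time and with bounded delay. Let $\rho_\beta$ be the exponential growth rate of the number of distinct sums $\sum_{i\le n}x_i\beta^{-i}$, $x_i\in\{0,1\}$. In every base, no such machine brings the worst-case excess below $\log_\beta(\rho_\beta/\beta)$. In algebraic bases, finite automata approach this threshold, and crossing it with bounded delay takes $\Omega(n\log n)$ steps. We also estimate the threshold in terms of the Mahler measure $\MM(\beta)$, uniformly in the degree: for $\beta$ bounded away from $2$, $\log(\rho_\beta/\beta)$ is comparable to $\min\{1,\log(\MM(\beta)/\beta)\}$. Hence these machines achieve arbitrarily small excess exactly when $\beta$ is a Pisot or a Salem number.
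\end{abstract}

\tableofcontents

\section{Introduction}

In a base $\beta\in(1,2)$, almost every real number in $[0,1]$ has many expansions with digits $0$ and $1$. An A/D converter can use this freedom to recover from the mistakes of its comparator \cite{DDGV}. The mistakes remain recorded in the output, however, and they take space to store. Abadie and B\"olcskei \cite{AB} measured this cost by algorithmic complexity. They bounded it from above for almost every base and, after a canonical rewriting of the output, for algebraic bases. For Pisot bases they gave a denoising algorithm which removes it with a linear number of arithmetic operations. This leaves two questions. Is the arithmetic of the base a real obstacle to fast denoising, or only to that particular algorithm? And when there is an obstacle, how much complexity has to remain? We address both for machines that process the digits as they arrive. The answer rests on an unconditional lower bound on running time, and on a new inequality between the Mahler measure of $\beta$ and the number of distinct sums of its powers.

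\subsection{Notation}

Logarithms without a subscript, and entropies, are in base $2$. Infinite binary sequences are written in boldface, $\xf_{1:n}$ is the prefix of length $n$ of $\xf$, and $|u|$ is the length of a word $u$. For a finite or infinite binary sequence $x$ we put
\[
v(x):=\sum_{i}x_i\beta^{-i},\qquad \Omega_\beta:=\{\xf\in\{0,1\}^\N: v(\xf)\le1\}.
\]
The letters $c,C$ denote positive constants which may change from line to line.

Let $\beta$ be algebraic, with minimal polynomial $L_\beta\prod_\alpha(X-\alpha)$ over $\Z$, $L_\beta>0$. The roots $\alpha$, including $\beta$ itself, are its \emph{conjugates}, and its \emph{Mahler measure} is
\[
\MM(\beta):=L_\beta\prod_\alpha\max\{1,|\alpha|\}.
\]
For transcendental $\beta$ we put $\MM(\beta):=\infty$. We have $\MM(\beta)=\beta$ exactly when $\beta$ is an algebraic integer whose other conjugates lie in the closed unit disk. Such a $\beta$ is a \emph{Pisot number} if none of them is on the unit circle, and a \emph{Salem number} otherwise.

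\subsection{$\beta$-expansions and their complexity}

A sequence $\xf$ is a \emph{$\beta$-expansion} of $s$ if $v(\xf)=s$. The converter considered in \cite{AB} may emit any $\beta$-expansion of its input $s\in[0,1]$, depending on the errors of the comparator. Its possible outputs are thus the elements of $\Omega_\beta$.

Let $K[u|\beta]$ be the plain Kolmogorov complexity of $u$, with the binary digits of $\beta$ as an oracle \cite{LV}. A precision of $2^{-n}$ corresponds to $n(\beta):=\lceil n/\log\beta\rceil$ digits in base $\beta$. As in \cite{AB}, we set
\[
\bar\Delta_\beta(\xf):=\limsup_{n\to\infty}\frac{K[\xf_{1:n(\beta)}|\beta]-K[\yf_{1:n}|\beta]}{n},\qquad \xf\in\Omega_\beta,
\]
where $\yf$ is the greedy binary expansion of $v(\xf)$.

Different words of the same length can have the same value. For instance, $v(011)=v(100)$ when $\beta$ is the golden ratio. The rewriting used in \cite{AB} replaces a word $u$ by the lexicographically largest word $M_\beta(u)$ of the same length and value. It forgets everything about $u$ except an element of
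\[
V_n:=\{v(u):u\in\{0,1\}^n\},\qquad n=|u|.
\]
Since $\#V_{m+n}\le\#V_m\,\#V_n$, the \emph{growth rate}
\[
\rho_\beta:=\lim_{n\to\infty}(\#V_n)^{1/n}=\inf_{n}(\#V_n)^{1/n}
\]
exists. Every point of $[0,1]$ is within $\beta^{-n}/(\beta-1)$ of $V_n$, so $\beta\le\rho_\beta\le2$. We define
\[
\tau_\beta:=\log_\beta(\rho_\beta/\beta).
\]

\subsection{On-line denoisers}

An \emph{on-line machine} is a deterministic Turing machine with a one-way input tape, a one-way write-only binary output tape, and finitely many one-dimensional work tapes with one head each. The work tapes may start with arbitrary contents independent of the input, such as the digits of $\beta$. The machines that we construct do not need this.

The input is a sequence $\xf\in\Omega_\beta$. The run is cut into \emph{stages} $1,2,\dots$, all required to be finite, where stage $n$ ends just before $\xf_{n+1}$ is read. We write $Z_n(\xf)$ for the word on the output tape at the end of stage $n$. It depends only on $\xf_{1:n}$. The \emph{running time} $T(n)\ge n$ is the largest number of steps in the first $n$ stages, over all inputs.

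\begin{definition}
Let $D:\N\to\N=\{1,2,\dots\}$ be nondecreasing. An on-line machine is a \emph{denoiser with delay $D$} if, on every input $\xf\in\Omega_\beta$, it writes an infinite sequence $\zf$ with $v(\zf)=v(\xf)$, and $|Z_n(\xf)|\ge n-D(n)$ for all $n$. Its \emph{excess} is the supremum of $\bar\Delta_\beta(\zf)$ over all inputs.
\end{definition}

\subsection{Main results}

Our first result shows that $\tau_\beta$ is a barrier for linear time in every base, and that it is the exact threshold in algebraic bases.

\begin{theorem}\label{thm:threshold}
Let $\beta\in(1,2)$.
\begin{enumerate}
\item Every denoiser with bounded delay and excess less than $\tau_\beta$ satisfies $T(n)/n\to\infty$.
\item If $\beta$ is algebraic, then for every denoiser with delay $D$ and excess less than $\tau_\beta$ there is $c>0$ such that $T(n)\ge c\,n\log(n/D(n))$ for all large $n$.
\item If $\beta$ is algebraic and $\varepsilon>0$, there is a denoiser with bounded delay and excess at most $\tau_\beta+\varepsilon$ which uses no work tape and runs in linear time.
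\item If $\beta$ is algebraic and $\varepsilon>0$, there is a denoiser with bounded delay, excess at most $\varepsilon$, and $T(n)=O(n\log^2n)$.
\end{enumerate}
\end{theorem}

The lower bounds do not depend on the output being a $\beta$-expansion. Theorem~\ref{thm:coder} proves them for every output format. Their proof adapts the overlap method, introduced for on-line multiplication by Cook and Aanderaa \cite{CA} and by Paterson, Fischer and Meyer \cite{PFM}; see also \cite{PD}.

The same number $\tau_\beta$ is the exact worst case for the rewriting $M_\beta$, for which \cite{AB} gives the upper bound $\log_\beta(\MM(\beta)/\beta)$. We state this for finite words, because the words $M_\beta(\xf_{1:n})$ need not be prefixes of one another.

\begin{theorem}\label{thm:Mbeta}
Let $\beta\in(1,2)$ be algebraic. With $\yf$ the greedy binary expansion of $v(\xf)$,
\[
\sup_{\xf\in\Omega_\beta}\ \limsup_{n\to\infty}\frac{K[M_\beta(\xf_{1:n(\beta)})|\beta]-K[\yf_{1:n}|\beta]}{n}=\tau_\beta .
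\]
\end{theorem}

It remains to find out how large $\tau_\beta$ is. This is the arithmetic core of the paper.

\begin{theorem}\label{thm:mahler}
There is an absolute constant $c>0$ with the following property. Let $\beta\in(1,2)$, $a:=\log(2/\beta)$ and $b:=\min\{1,\log(\MM(\beta)/\beta)\}$. Then
\[
c\,ab\,(a+b)\ \le\ \log(\rho_\beta/\beta)\ \le\ \min\{a,b\}.
\]
\end{theorem}

The quantities $a$ and $b$ correspond to the two upper bounds of \cite{AB}. As $ab(a+b)\ge\min\{a,b\}\max\{a,b\}^2$, the smaller of them has the right order of magnitude unless both are close to zero. In particular, for $1<\beta\le2-\eta$,
\[
c_\eta\min\Big\{1,\log\frac{\MM(\beta)}{\beta}\Big\}\ \le\ \log\frac{\rho_\beta}{\beta}\ \le\ \min\Big\{1,\log\frac{\MM(\beta)}{\beta}\Big\},
\]
where $c_\eta>0$ depends only on $\eta$. It does not depend on the degree of $\beta$, or on how close its conjugates are to the unit circle.

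The closest earlier result is due to Breuillard and Varj\'u \cite[Theorem 5 and (1.5)]{BV}. They proved that, for an absolute constant $c_0>0$ and all algebraic $\beta$,
\begin{equation}\label{eq:BV}
\log\rho_\beta\ge c_0\min\{1,\log\MM(\beta)\}.
\end{equation}
Theorem~\ref{thm:mahler} is a relative form of this inequality, with the contribution of the conjugate $\beta$ removed from both sides. The distinction matters here: \eqref{eq:BV} does not even give $\rho_\beta>\beta$ when $\beta\ge2^{c_0}$ or $\MM(\beta)\le\beta^{1/c_0}$. The estimates of Sidorov and Solomyak \cite[Section 2]{SS} give $\rho_\beta>\beta$ when some conjugate has modulus larger than $\beta$ or smaller than $1/\beta$. Mercat \cite{Me} showed how to compute $\rho_\beta$ for a given $\beta$ with no conjugate on the unit circle. Feng \cite{Fe}, building on Akiyama and Komornik \cite{AK}, proved that the sets $\beta^nV_n$ are uniformly separated only for Pisot $\beta$, a statement which carries no exponential rate.

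\subsection{Application: choosing the base of an A/D converter}

Theorem~\ref{thm:mahler} shows that $\tau_\beta=0$ if and only if $\MM(\beta)=\beta$. Together with parts (a) and (c) of Theorem~\ref{thm:threshold}, this gives a classification.

\begin{corollary}\label{cor:class}
For $\beta\in(1,2)$, the following are equivalent.
\begin{enumerate}
\item For every $\varepsilon>0$ there is a denoiser with bounded delay, linear running time and excess at most $\varepsilon$.
\item $\beta$ is a Pisot or a Salem number.
\end{enumerate}
\end{corollary}

This should be compared with exact normalization to the greedy expansion, which can be realized by a finite B\"uchi automaton only in Pisot bases \cite{BF,FP}. For reducing complexity, Salem bases such as the root $1.722\ldots$ of $X^4-X^3-X^2-X+1$ serve as well. At the other extreme, $\rho_\beta=2$ whenever $\beta$ is not a root of a nonzero polynomial with coefficients $0,\pm1$. This covers all rational and all transcendental bases. In these bases, Theorem~\ref{thm:coder} shows that no on-line machine with linear running time and bounded delay can guarantee to save any fixed fraction of the bits.

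Our model differs from that of \cite{AB}, where the whole word is available and an arithmetic operation counts as one step. We make no claim about off-line or random-access computation. We also leave a factor $\log n$ between parts (b) and (d) of Theorem~\ref{thm:threshold}.

\subsection{Organisation of the paper}

Section~\ref{sec:free} constructs large sets of words whose concatenations have distinct values. Section~\ref{sec:time} uses them to prove parts (a) and (b) of Theorem~\ref{thm:threshold}. Section~\ref{sec:upper} proves parts (c) and (d), and Theorem~\ref{thm:Mbeta}. Section~\ref{sec:growth}, which is independent of Sections~\ref{sec:time} and~\ref{sec:upper}, proves Theorem~\ref{thm:mahler}. An estimate for one explicit polynomial is postponed to the appendix.

\section{Distinct sums and free sets of words}\label{sec:free}

Constants in this section may depend on $\beta$. We first recall Garsia's separation lemma \cite[Lemma 1.51]{Ga}, in the form that we need.

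\begin{lemma}\label{lem:sep}
If $\beta\in(1,2)$ is algebraic of degree $d$, distinct points of $V_n$ are at distance at least $n^{1-d}\MM(\beta)^{-n}$. Consequently $\rho_\beta\le\MM(\beta)$.
\end{lemma}

\begin{proof}
A nonzero difference equals $\beta^{-n}P(\beta)$, where $P$ has coefficients $0,\pm1$ and degree less than $n$. The resultant of $P$ and the minimal polynomial of $\beta$ is a nonzero integer. Therefore
\[
1\le L_\beta^n\,|P(\beta)|\prod_{\alpha\ne\beta}\big(n\max\{1,|\alpha|\}^n\big)=n^{d-1}\MM(\beta)^n\,|\beta^{-n}P(\beta)|.
\]
The last assertion follows from $V_n\subseteq[0,1/(\beta-1)]$.
\end{proof}

\begin{definition}
A set $W\subseteq\{0,1\}^m$ is \emph{free} if, for every $j$, the map $v$ is injective on the set $W^j$ of concatenations of $j$ words of $W$.
\end{definition}

\begin{lemma}\label{lem:free}
Let $\beta\in(1,2)$. For every $m$ there are a free set $W_m\subseteq\{0,1\}^m$ and a set $F_m\subset\R$ such that $V_m\subseteq v(W_m)+F_m$ and $\#F_m\le Cm^C$. In particular, $(\#W_m)^{1/m}\to\rho_\beta$.
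\end{lemma}

\begin{proof}
If $v$ is injective on every $\{0,1\}^n$, take $W_m=\{0,1\}^m$ and $F_m=\{0\}$. Otherwise $\beta$ is a root of a nonzero polynomial with coefficients $0,\pm1$, hence an algebraic integer. Let $d$ be its degree.

Put $P_u(X):=\sum_iu_iX^{|u|-i}$. Call $u,u'\in\{0,1\}^m$ \emph{close} if
\[
|P_u(\alpha)-P_{u'}(\alpha)|\le\frac1{|\alpha|-1}\quad\text{for every conjugate $\alpha$ with $|\alpha|>1$}.
\]
Let $W_m$ be a maximal set of words no two of which are close. Every $u$ is close to some $w\in W_m$, and then all conjugates of $P_u(\beta)-P_w(\beta)\in\Z[\beta]$ have modulus at most $Cm$. The Minkowski embedding of $\Z[\beta]$ is a lattice of rank $d$, so there are $O(m^d)$ such elements. Multiplying them by $\beta^{-m}$ gives $F_m$.

Suppose that two distinct elements of $W_m^j$ have the same value. After removing their common initial blocks, they read $wy$ and $w'y'$, with $w\ne w'$ in $W_m$ and $|y|=|y'|=\ell$. The identity $P_{wy}(\beta)=P_{w'y'}(\beta)$ holds at every conjugate. For $|\alpha|>1$ it yields
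\[
|P_w(\alpha)-P_{w'}(\alpha)|=|\alpha|^{-\ell}|P_{y'}(\alpha)-P_y(\alpha)|\le\frac1{|\alpha|-1}.
\]
Thus $w$ and $w'$ are close, a contradiction. Finally, $\#V_m/\#F_m\le\#W_m\le\#V_m$.
\end{proof}

On average, an interval of length $\beta^{-n}$ in $[0,1/(\beta-1)]$ contains about $(\rho_\beta/\beta)^n$ points of $V_n$. In algebraic bases, no interval contains many more. To see this we use the following theorem of Shmerkin, which is \cite[Theorem 1.11]{Sh} for a one-point model, combined with \cite[Lemma 1.7]{Sh}.

\begin{theorem}[Shmerkin]\label{thm:Sh}
Let $0<\lambda<1$, let $A\subset\R$ be finite with $\#A\ge2$, and let $\mu$ be the law of $\sum_{i\ge0}a_i\lambda^i$, where the $a_i$ are independent and uniform on $A$. Suppose that for some $R>0$ and infinitely many $j$, the $(\#A)^j$ sums $\sum_{i<j}a_i\lambda^i$ are distinct and $\lambda^{Rj}$-separated. Then for every $0<\sigma<\min\{1,\log\#A/\log(1/\lambda)\}$ there is $C$ such that $\mu(I)\le C|I|^\sigma$ for all intervals $I$.
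\end{theorem}

\begin{corollary}\label{cor:window}
Let $\beta\in(1,2)$ be algebraic and $\varepsilon>0$. Every interval of length $\beta^{-n}$ contains at most $C_\varepsilon2^{\varepsilon n}(\rho_\beta/\beta)^n$ points of $V_n$.
\end{corollary}

\begin{proof}
Fix $m$ so large that $W:=W_m$ satisfies $2\le\#W\le2^{\varepsilon m/3}\rho_\beta^m$, and $\#F_m\le2^{\varepsilon m/3}$. By freeness and Lemma~\ref{lem:sep}, Theorem~\ref{thm:Sh} applies with $A=v(W)$ and $\lambda=\beta^{-m}$. Choose $\sigma$ so close to its upper limit that
\[
\#W\,\beta^{-m\sigma}\le2^{\varepsilon m/3}\max\{1,\#W\beta^{-m}\}\le2^{2\varepsilon m/3}(\rho_\beta/\beta)^m.
\]
Let $I$ have length $\beta^{-jm}$. Each word of $W^j$ with value in $I$ contributes a mass $(\#W)^{-j}$ to $\mu(I+[0,\beta^{-jm}/(\beta-1)])$. So there are at most $C(\#W\beta^{-m\sigma})^j$ such words. Since $V_{jm}$ is covered by $(\#F_m)^j$ translates of $v(W^j)$, the claim follows for $n=jm$. For general $n$, use $V_n\subseteq V_{jm}$ with $j=\lceil n/m\rceil$.
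\end{proof}

\section{Lower bound on the running time of denoisers}\label{sec:time}

Fix $m_0$ with $\beta^{m_0}\ge1/(\beta-1)$, so that $X:=0^{m_0}\{0,1\}^\N$ is contained in $\Omega_\beta$. We prove a lower bound for every machine whose output identifies the value of the input and has low complexity.

\begin{theorem}\label{thm:coder}
Let $\beta\in(1,2)$, let $0\le R<\log\rho_\beta$, and let $D:\N\to\N$ be nondecreasing. Suppose that an on-line machine satisfies, for all $\xf,\xf'\in X$ and $n\in\N$,
\begin{gather}
Z_n(\xf)=Z_n(\xf')\ \Longrightarrow\ |v(\xf)-v(\xf')|\le\beta^{D(n)-n},\label{eq:accurate}\\
\limsup_{N\to\infty}K[Z_N(\xf)|\beta]/N\le R.\label{eq:rate}
\end{gather}
If $D$ is bounded, then $T(n)/n\to\infty$. If $\beta$ is algebraic, then $T(n)\ge c\,n\log(n/D(n))$ for some $c>0$ and all large $n$.
\end{theorem}

The bound $\log\rho_\beta$ on $R$ is optimal in every base, since applying $M_\beta$ to consecutive blocks of length $m$ achieves $R=\frac1m\log\#V_m$.

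The idea is the following. A window of $\ell$ input digits has a value that carries about $\ell\log\rho_\beta$ bits, all of which eventually influence the output. Only about $R\ell$ bits leave the machine while the window is being read. The rest must be stored and fetched later. This happens at every scale $\ell$, and widely separated scales need different steps of the machine.

\subsection{Information transfer at one scale}

By Lemma~\ref{lem:free}, we can fix $m\ge m_0$ and a free set $W\subseteq\{0,1\}^m$ such that
\[
r:=\tfrac1m\log\#W=R+4\delta,\qquad\delta>0 .
\]
We run the machine on $\xf=0^mw_1w_2\cdots$, where the $w_i$ are independent and uniform on $W$. Constants may now depend on the machine and on these choices.

The word $Z_N:=Z_N(\xf)$ takes at most $2^N$ values. By \eqref{eq:rate}, with probability tending to $1$ it is one of the fewer than $2^{(R+\delta/2)N+1}$ words of complexity at most $(R+\delta/2)N$. Hence
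\begin{equation}\label{eq:HZ}
H(Z_N)\le(R+\delta)N\quad\text{for all large }N.
\end{equation}
Let $g(\ell)$ be the least integer $g\ge\ell$ such that distinct points of $V_\ell$ are more than $\beta^{-g}$ apart.

\begin{definition}
A step \emph{visits} the work cells that it scans. A \emph{link} consists of a work cell and two consecutive visits to it. If these visits take place in stages $i\le i'$, the \emph{lag} of the link is $i'-i$.
\end{definition}

The set $\Lambda_n$ of links within the first $n$ stages has at most $C\,T(n)$ elements. We write $\lambda(e)$ for the lag of a link $e$.

\begin{lemma}\label{lem:scale}
There are $c_1,\delta_1>0$ such that the following holds for all large $n$. Let $\ell$ be a positive multiple of $m$, put $L:=g(\ell)+D(n)$, and suppose that
\begin{equation}\label{eq:admissible}
L\le\delta n/4,\qquad\log\big(2+\ell\,T(n)/n\big)\le\delta_1\ell .
\end{equation}
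Then
\[
\E\sum_{e\in\Lambda_n,\ \lambda(e)\le2L}\min\Big\{1,\frac{m\lambda(e)}{\ell}\Big\}\ge c_1n .
\]
\end{lemma}

\begin{proof}
Let $J:=\lfloor n/(2\ell)\rfloor$, so that $J\ell\ge n/4$ and $J\ge1/\delta$. Fix an offset $o\in\{m,2m,\dots,\ell\}$ and put $n_j:=o+j\ell$. For $1\le j\le J$, consider the sets of stages
\[
A_j:=(n_{j-1},n_j],\qquad B_j:=(n_j,n_j+L].
\]
They lie in $[1,n]$. Let $O_j$ be the word output during $A_j$, and let $T_j$ be the number of steps in $A_j$. The \emph{overlap} is the set of cells visited both in $A_j$ and in $B_j$. Denote its size by $\omega_j$.

\begin{enumerate}
\item Let the \emph{message} $\mu_j$ consist of the state and the work head positions at the end of $A_j$, the location of the overlap, and its contents at the end of $A_j$. Positions are given relative to the head positions at the start of $A_j$. On each tape the overlap is an intersection of two intervals, hence an interval. So $\mu_j$ has a prefix-free description of length at most $C(\omega_j+\log(2+T_j))$. As $|O_j|\le T_j$, there is a constant $C_1$ with
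\begin{equation}\label{eq:message}
H(\mu_j)+H(|O_j|)\le C_1\,\E\big[\omega_j+\log(2+T_j)\big].
\end{equation}

\item We claim that the input digits outside $A_j$, together with $O_j$ and $\mu_j$, determine the digits in $A_j$. Take two inputs $\xf,\xf'\in0^mW^\N$ for which these data agree. The two runs coincide before $A_j$, and they enter $B_j$ with the same state and head positions.

They then perform the same steps throughout $B_j$, by induction. Indeed, a cell already visited in $B_j$ has the same contents in both runs. A cell visited for the first time in $B_j$ either belongs to the overlap, and its contents are given by $\mu_j$, or it was visited during $A_j$ in neither run, and still has its earlier contents.

It follows that $Z_{n_j+L}(\xf)=Z_{n_j+L}(\xf')$. Let $u,u'$ be the words that the two inputs carry in $A_j$. By \eqref{eq:accurate},
\[
|v(u)-v(u')|=\beta^{n_{j-1}}|v(\xf)-v(\xf')|\le\beta^{D(n)-L}=\beta^{-g(\ell)}.
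\]
Hence $v(u)=v(u')$, and $u=u'$ because $W$ is free.

\item The digits in $A_j$ have entropy $r\ell$ and are independent of the other digits, which determine $O_1,\dots,O_{j-1}$. By (b),
\[
r\ell\le H(O_j\mid O_1,\dots,O_{j-1})+H(\mu_j).
\]
We sum over $j$. The words $O_1,\dots,O_J$ are determined by their lengths and $Z_{n_J}$. Moreover, \eqref{eq:HZ} gives $H(Z_{n_J})\le(R+\delta)(J+1)\ell\le(R+2\delta)J\ell$. By \eqref{eq:message} and concavity of the logarithm,
\[
rJ\ell\le(R+2\delta)J\ell+C_1\sum_j\E\,\omega_j+C_1J\log\big(2+T(n)/J\big).
\]
Since $1/J\le4\ell/n$, the last logarithm is at most $3\delta_1\ell$. With $\delta_1:=\delta/(3C_1)$ we obtain
\begin{equation}\label{eq:overlap}
C_1\sum_j\E\,\omega_j\ge\delta J\ell\ge\delta n/4 .
\end{equation}

\item A cell of the $j$-th overlap gives a link, formed by its last visit in $A_j$ and its first visit in $B_j$. These links are all distinct, their lags are at most $\ell+L\le2L$, and their stages $i,i'$ satisfy $i\le n_j<i'$. An integer is of the form $n_j$ for at most one of the $\ell/m$ offsets. So a given link $e$ arises for a fraction at most $\min\{1,m\lambda(e)/\ell\}$ of the offsets. Averaging \eqref{eq:overlap} over $o$ concludes the proof.\qedhere
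\end{enumerate}
\end{proof}

\subsection{Consequences on running time}

\begin{proof}[Proof of Theorem~\ref{thm:coder}]
Starting from a multiple $\ell_1$ of $m$, define $L_i:=g(\ell_i)+D(n)$ and $\ell_{i+1}:=2mL_i$. Suppose that \eqref{eq:admissible} holds for $\ell_1,\dots,\ell_Q$, and add the $Q$ inequalities given by Lemma~\ref{lem:scale}. Consider a link of lag $\lambda$, and let $i$ be the first index with $\lambda\le2L_i$. Then $\ell_{i+h}\ge2^{h-1}m\lambda$ for $h\ge1$, so the total weight of this link is at most $3$. Therefore
\begin{equation}\label{eq:Q}
T(n)\ge c_2\,nQ,
\end{equation}
where $c_2>0$ does not depend on $n$, $\ell_1$ or $Q$.

If $D$ is bounded, we may take it to be constant. Suppose that $T(n)\le Bn$ for infinitely many $n$. Choose $\ell_1$ such that $\log(2+B\ell)\le\delta_1\ell$ for all $\ell\ge\ell_1$, and choose $Q>B/c_2$. The scales do not depend on $n$, so \eqref{eq:admissible} holds for all sufficiently large such $n$. This contradicts \eqref{eq:Q}.

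Now let $\beta$ be algebraic, so that $g(\ell)\le C\ell$ by Lemma~\ref{lem:sep}. We need only consider those $n$ with $T(n)\le n\log n$ and $D(n)\le n$. Take $\ell_1:=m\max\{D(n),\lceil\sqrt n\rceil\}$. For large $n$, the second condition in \eqref{eq:admissible} holds for every $\ell\ge\ell_1$. Since $\ell_{i+1}\le C\ell_i$, the first condition holds for
\[
Q\ge c\log(n/\ell_1)-C\ge\tfrac c2\log(n/D(n))-C'
\]
scales. The result follows from \eqref{eq:Q} and $T(n)\ge n$.
\end{proof}

\begin{corollary}
Parts (a) and (b) of Theorem~\ref{thm:threshold} hold.
\end{corollary}

\begin{proof}
Consider a denoiser with delay $D$ and excess $\tau<\tau_\beta$. Two sequences sharing their first $n-D(n)$ digits have values within $\beta^{D(n)-n}/(\beta-1)$ of each other. Thus \eqref{eq:accurate} holds with $D+m_0$ in place of $D$.

Let $\xf\in X$ and $n\ge m_0$. The inputs $\xf_{1:n}0^\infty$ and $\xf_{1:n}1^\infty$ both produce $Z_n(\xf)$, and their values differ by $\beta^{-n}/(\beta-1)$. Hence $|Z_n(\xf)|\le n$. Let $\zf$ be the output on $\xf$, and let $p:=\lceil n\log\beta\rceil$, so that $p(\beta)\ge n$. A word of length $p$ has complexity at most $p+O(1)$, and therefore
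\[
K[Z_n(\xf)|\beta]\le K[\zf_{1:p(\beta)}|\beta]+O(\log n)\le(1+\tau)p+o(n).
\]
So \eqref{eq:rate} holds with $R=(1+\tau)\log\beta<\log\rho_\beta$, and Theorem~\ref{thm:coder} applies. As $T(n)\ge n$, replacing $D+m_0$ by $D$ only changes the constant.
\end{proof}

\section{Upper bounds on the excess when $\beta$ is algebraic}\label{sec:upper}

In this section $\beta\in(1,2)$ is algebraic, so comparisons in $\Q(\beta)$ are decidable. For an input $\xf$, we write $s:=v(\xf)$, $\yf$ for the greedy binary expansion of $s$, $s_n:=\sum_{i\le n}\yf_i2^{-i}$, and $N:=n(\beta)$. Then
\begin{equation}\label{eq:sn}
0\le s-s_n\le2^{-n}\le\beta^{1-N}.
\end{equation}

\subsection{Reaching the threshold with a finite automaton}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(c)]
Fix $m$. The machine cuts its input into blocks of length $m$ and applies $M_\beta$ to each of them, using a table in its finite control. This is a denoiser with delay $m$ and linear running time. Let $\zf$ be its output.

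We describe $\zf_{1:N}$ block by block, given $\yf_{1:n}$. Suppose that $\zf_{1:jm}$ is known and $(j+1)m\le N$. By \eqref{eq:sn}, the value of the next block lies in the known interval
\[
\beta^{jm}\big(s_n-v(\zf_{1:jm})\big)+\Big[-\frac{\beta^{-m}}{\beta-1},\ \beta^{1-m}\Big].
\]
The block is determined by its value. By Corollary~\ref{cor:window}, it can be specified by an index of $m\log(\rho_\beta/\beta)+\eta m+C_\eta$ bits, for any $\eta>0$, where $C_\eta$ does not depend on $m$. The last incomplete block is given literally. Thus
\begin{equation}\label{eq:blocks}
K[\zf_{1:N}|\beta]\le K[\yf_{1:n}|\beta]+N\big(\log(\rho_\beta/\beta)+\eta+C_\eta/m\big)+O(\log n).
\end{equation}
The excess is at most $\tau_\beta+(\eta+C_\eta/m)/\log\beta$. Choose $\eta$ small, and then $m$ large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Mbeta}]
The description just given, applied to a single block of length $N$, shows that the supremum is at most $\tau_\beta$.

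Conversely, let $\xf=0^{m_0}w_1w_2\cdots$, with the $w_i$ independent and uniform on $W_m$, and let $j:=\lfloor(N-m_0)/m\rfloor$. The word $M_\beta(\xf_{1:N})$ and the last $N-m_0-jm<m$ digits of $\xf_{1:N}$ determine $v(w_1\cdots w_j)$, hence $w_1,\dots,w_j$. So $M_\beta(\xf_{1:N})$ equals any given word with probability at most $2^m(\#W_m)^{-j}$. By counting programs and the Borel--Cantelli lemma, almost surely
\[
K[M_\beta(\xf_{1:N})|\beta]\ge j\log\#W_m-\sqrt n\quad\text{for all large }n.
\]
As $K[\yf_{1:n}|\beta]\le n+O(1)$, the supremum is at least $\frac1m\log_\beta\#W_m-1$. This tends to $\tau_\beta$ as $m\to\infty$.
\end{proof}

\subsection{A fast algorithm with arbitrarily small excess}

To go below the threshold, we simulate digitally a converter with a much better comparator. Its remainder is computed by a dyadic schedule of the kind used by Fischer and Stockmeyer \cite{FS}.

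\begin{proof}[Proof of Theorem~\ref{thm:threshold}(d)]
Fix a small rational $\delta>0$ with $(\beta-1)(1+\delta)\le1$, and a positive integer $D$ with $\beta^{-D}/(\beta-1)\le\delta/3$. Put
\[
r_i:=\beta^i\big(s-v(\zf_{1:i})\big),\qquad e_i:=\beta^i\big(v(\xf_{1:i+D})-v(\zf_{1:i})\big).
\]
In stage $i+D$, the machine approximates $\beta e_{i-1}+\beta^{-D}\xf_{i+D}$ to within $\delta/4$. It outputs $\zf_i=1$ if the result is at least $1+\delta/4$, and $\zf_i=0$ otherwise.

\begin{enumerate}
\item \emph{Correctness.} The number being approximated lies in $[\beta r_{i-1}-\delta/3,\beta r_{i-1}]$. Hence
\begin{equation}\label{eq:rule}
\zf_i=1\Rightarrow\beta r_{i-1}\ge1,\qquad\zf_i=0\Rightarrow\beta r_{i-1}<1+\delta .
\end{equation}
Since $r_i=\beta r_{i-1}-\zf_i$, induction gives $0\le r_i\le1+\delta$. So $v(\zf)=s$.

\item \emph{Excess.} Consider the indices $i\le N$ with $\beta^i2^{-n}\le\delta$, which are all but $O(1)$ of them. Given $\yf_{1:n}$ and $\zf_{1:i-1}$, guess that $\zf_i=1$ if and only if $\beta^i(s_n-v(\zf_{1:i-1}))\ge1+\delta$. By \eqref{eq:sn} and \eqref{eq:rule}, a wrong guess implies $\zf_i=1$ and $r_i<2\delta$. The next $h:=\lfloor\log_\beta(1/(2\delta))\rfloor$ digits are then zero, and are guessed correctly. So any $h$ consecutive guesses contain at most one error, and the errors can be listed with $\lceil N/h\rceil\lceil\log(h+1)\rceil$ bits. The excess is at most $\lceil\log(h+1)\rceil/(h\log\beta)$, which tends to $0$ with $\delta$.

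\item \emph{Running time.} For $i\ge1$ we have $e_i=\sum_{j=1}^if_j\beta^{i-j}$, where $f_1:=e_1$ and $f_j:=\beta^{-D}\xf_{j+D}-\zf_j$ for $j\ge2$. The $f_j$ lie in a fixed finite subset of $\Q(\beta)$. Let $p(i)$ be the largest power of two dividing $i$, and put $S_i:=\sum_{i-p(i)<j\le i}f_j\beta^{i-j}$. With $p=p(i)$,
\begin{equation}\label{eq:dyadic}
S_i=f_i+\sum_{q=1,2,4,\dots,p/2}\beta^qS_{i-q},\qquad e_i=S_i+\beta^pe_{i-p},
\end{equation}
where the sum is empty if $p=1$, and the last term is omitted if $i=p$.

After producing $\zf_i$, the machine holds a stack with one entry for each positive integer $j$ in the orbit of $i$ under $j\mapsto j-p(j)$, with $i$ on top. The entry for $j$ contains $S_j$ exactly, by its coordinates in the power basis of $\Q(\beta)$. These have a common denominator $CL_\beta^{p(j)}$ and take $O(p(j))$ bits. It also contains an approximation of $e_j$ to within $\frac\delta4\,8^{-p(j)}$, with the leading bits nearest to the top. A bounded number of bits of the top entry suffices to decide the next digit.

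To create the entry for $i$, pop the entries for $i-1,i-2,i-4,\dots,i-p/2$ and compute $S_i$ from \eqref{eq:dyadic}, adding the terms in this order. If $i>p$, the entry now on top is that of $i-p$, and $p(i-p)\ge2p$. Its first $O(p)$ bits give $e_{i-p}$ to within $\frac\delta2\,8^{-2p}$. After multiplication by $\beta^p<2^p$, this error is at most half of the error allowed for $e_i$. It therefore suffices to evaluate the second formula in \eqref{eq:dyadic} with $O(p)$ bits of $\beta$, which Newton's method provides.

Integers of $q$ bits can be multiplied in $O(q\log(2q))$ steps \cite{HH}. Computing powers by repeated squaring, the whole update takes $O(p\log(2p))$ steps. Finally, $\sum_{i\le n}p(i)\log(2p(i))=O(n\log^2n)$.\qedhere
\end{enumerate}
\end{proof}

\section{Lower bound on the growth rate}\label{sec:growth}

We now prove Theorem~\ref{thm:mahler}. We will expand a uniform random number $s$ by an algorithm that tosses a coin from time to time. The exact value of the first $n$ digits carries $n\log\beta-O(1)$ bits about $s$, and we must show that it also carries information about the coins. This value is an element of $\Q(\beta)$, so it determines its Galois conjugates, which are linear statistics of the digits. We arrange that a coin toss shifts the means of only a few digits, in an explicit way. We then look for the combination of conjugates that best detects the shift. This is a projection problem in the Hardy space $H^2$, and its solution involves the conjugates only through $\MM(\beta)/\beta$.

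Until Section~\ref{sec:end}, $\beta$ is an algebraic integer in $[7/5,2)$. \emph{All constants $c,C$ in this section and in the appendix are absolute.}

\subsection{A random expansion of a uniform number}

For a word $u$, put $I(u):=v(u)+\beta^{-|u|}[0,1)$. Define the greedy expansion of $1$ by
\[
d_0:=1,\qquad t_j:=\lfloor\beta d_{j-1}\rfloor,\qquad d_j:=\beta d_{j-1}-t_j .
\]
Then $t_1=1$ and $1=v(t_1\cdots t_j)+d_j\beta^{-j}$. We use the classical words
\[
\mathcal G:=\{t_1\cdots t_{j-1}0:\ t_j=1\},
\]
which come from Parry's description of greedy expansions \cite{Pa}. Their intervals are $[v(t_1\cdots t_{j-1}),v(t_1\cdots t_j))$, and so they partition $[0,1)$. The set $\mathcal G$ contains the word $0$, and at most one word of each length.

\begin{lemma}\label{lem:tiling}
Let $E\subset[0,1]$ have at most two elements. There is a set $\UU(E)$ of nonempty words, at most $2\ell$ of which have length $\ell$, whose intervals are disjoint subsets of $[0,1)$, cover $[0,1)\setminus E$, and have no point of $E$ in their interiors. If $E\cap(0,1/\beta)=\emptyset$, it contains the word $0$.
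\end{lemma}

\begin{proof}
Start from the empty word. Split a word $u$ into the words $ug$, $g\in\mathcal G$, whenever $u$ is empty or the interior of $I(u)$ meets $E$. Let $\UU(E)$ consist of the words that are produced and not split. A point lying in infinitely many split intervals belongs to $E$, which gives the covering property. Produced words of equal length have disjoint intervals, so at most two words of each length are split. Each of them has at most one child of length $\ell$, which gives the count. The last claim follows from $I(0)=[0,1/\beta)$.
\end{proof}

Let $k\ge2$ be the least index with $t_k=0$ if $\beta^2(\beta-1)\ge1$, and let $k:=3$ otherwise. We claim that
\begin{equation}\label{eq:k}
t_k=0,\qquad (2-\beta)/2\le\beta^{-k}\le\beta-1 .
\end{equation}
In the first case $\beta^{-k}\le\beta^{-2}\le\beta-1$. Moreover,
\begin{equation}\label{eq:dj}
d_j=\frac{1-(2-\beta)\beta^j}{\beta-1}\quad(0\le j<k),\qquad 1<(2-\beta)\beta^k\le\beta ,
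\end{equation}
where the formula follows by induction and the inequalities express $0\le\beta d_{k-1}<1$. In the second case $1.4\le\beta<1.47$ and $t_2=t_3=0$. Here $\beta^3(\beta-1)\ge1.4^3\cdot0.4>1$ and $(2-\beta)\beta^3\le0.6\cdot1.47^3<2$. This proves \eqref{eq:k}.

Put $\theta:=\beta d_{k-1}\in[0,1)$, and
\[
J:=I(10^k)=\beta^{-1}+\beta^{-k-1}[0,1).
\]
By \eqref{eq:k}, $J\subseteq[0,1)$. We tile $[0,1)\setminus J$ in one way and $J$ in two ways.

\begin{definition}
The \emph{ordinary blocks} are the words of $\UU(\partial J)$ whose intervals are disjoint from $J$. The \emph{special blocks} of sign $+$ and of sign $-$ are, respectively,
\[
u^+:=10^k\,u\qquad\text{and}\qquad u^-:=0\,t_1\cdots t_{k-1}\,e(u)\,u,\qquad u\in\UU(\{\theta\}),
\]
where $e(u):=1$ if $I(u)\subseteq[0,\theta)$, and $e(u):=0$ if $I(u)\subseteq[\theta,1)$.
\end{definition}

Since $v(0t_1\cdots t_{k-1})=\beta^{-1}-\theta\beta^{-k-1}$, we have
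\[
I(u^+)=\beta^{-1}+\beta^{-k-1}I(u),\qquad I(u^-)=\beta^{-1}+\beta^{-k-1}\big(I(u)-\theta+e(u)\big).
\]
The set $I(u)-\theta+e(u)$ is the image of $I(u)$ under the rotation by $-\theta$ of $[0,1)$. So the special blocks of each sign tile $J$, and the ordinary blocks tile $[0,1)\setminus J$, up to finite sets.

Let $B$ be a random block, equal to an ordinary block $w$ with probability $\beta^{-|w|}$, and to a special block $w$ with probability $\frac12\beta^{-|w|}$. By Lemma~\ref{lem:tiling},
\begin{equation}\label{eq:law}
\PP(B\text{ is special})=\beta^{-k-1},\qquad\PP(|B|=1)\ge\tfrac12,\qquad\PP(|B|=\ell)\le4\ell\,(5/7)^\ell .
\end{equation}
In particular $\E|B|^2\le C$. Let $B_1,B_2,\dots$ be independent copies of $B$, and set
\[
\xf:=B_1B_2\cdots,\qquad s:=v(\xf),\qquad N_\nu:=|B_1\cdots B_\nu|\quad(\nu\ge0).
\]
We call the integers $N_\nu$ \emph{boundaries}. If $U$ is uniform on $[0,1]$ and independent of $B$, the tilings show that $v(B)+\beta^{-|B|}U$ is again uniform. Iterating and passing to the limit, we find that
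\begin{equation}\label{eq:uniform}
\begin{gathered}
s\text{ is uniform on }[0,1];\\
\text{given that $B_1$ is special of a prescribed sign, $s$ is uniform on $J$.}
\end{gathered}
\end{equation}
Moreover, almost surely, $B_1$ is special if and only if $s\in J$. The signs of the special blocks are our coin tosses.

\subsection{The effect of a coin toss on a linear statistic}

We identify a sequence $w=(w_j)_{j\ge0}\in\ell^2$ with the function $\sum_jw_jz^j\in H^2$. Define
\[
\Phi(z):=\sum_{j=0}^{k-1}d_jz^j,\qquad\Psi(z):=(1-\beta z)\Phi(z)=1-\sum_{j=1}^{k-1}t_jz^j-\theta z^k .
\]
Write $\E_\pm$ and $\Var_\pm$ for mean and variance given that $B_1$ is special of sign $\pm$.

\begin{lemma}\label{lem:response}
Let $w$ be a finitely supported real sequence with $\|w\|_2\le1$, and let $Y:=\sum_{j\ge0}w_j\xf_{j+1}$. Then
\[
\E_+Y-\E_-Y=\langle\Psi,w\rangle,\qquad\Var_\pm Y\le C .
\]
\end{lemma}

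\begin{proof}
For $i\ge0$ and a word $u$, put
\[
F_i(u):=\sum_{j=0}^{|u|-1}w_{i+j}u_{j+1},\qquad G_i:=\E\sum_{j\ge0}w_{i+j}\xf_{j+1},\qquad g_i:=G_i-G_{i+1}.
\]
These vanish for large $i$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CS}
\sum_iF_i(u)^2\le|u|^2,\qquad\sum_i(G_{i+|u|}-G_i)^2\le|u|^2\|g\|_2^2 .
\end{equation}

\begin{enumerate}
\item We first show that $\|g\|_2\le C$. Conditioning on $B_1$ gives
\begin{equation}\label{eq:renewal}
G_i=\E\big[F_i(B)+G_{i+|B|}\big].
\end{equation}
With $q_j:=\PP(|B|>j)$, this reads $\sum_{j\ge0}q_jg_{i+j}=\E F_i(B)$. By \eqref{eq:CS}, the right-hand side has $\ell^2$ norm at most $C$. The left-hand side is the image of $g$ under the adjoint of multiplication by $Q(z):=\sum_jq_jz^j$ on $H^2$. It is therefore enough to prove that $|Q|\ge c$ on the closed unit disk.

For $|z|\le1$ we have $|2-z|^2\ge1+2|1-z|^2$, hence $|2-z|-1\ge\frac12|1-z|^2$. Using $\PP(|B|=1)\ge\frac12$, we get
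\[
|1-z|\,|Q(z)|=\big|1-\E z^{|B|}\big|\ge|1-z/2|-\tfrac12\ge\tfrac14|1-z|^2 .
\]
We also have $|Q(z)|\ge Q(1)-Q'(1)|1-z|\ge1-C|1-z|$. Together these give $|Q|\ge c$.

\item Next we bound the unconditional variance. We have
\[
Y-G_0=\sum_{\nu\ge1}\big(F_{N_{\nu-1}}(B_\nu)+G_{N_\nu}-G_{N_{\nu-1}}\big),
\]
and the terms are martingale differences by \eqref{eq:renewal}. Each integer occurs at most once as a boundary. So \eqref{eq:CS} and (a) give
\[
\Var Y\le\sum_{i\ge0}\E\big(F_i(B)+G_{i+|B|}-G_i\big)^2\le C .
\]

\item Given that $B_1$ is special of sign $\pm$, we have $\xf=u^\pm\xf'$. Here $u\in\UU(\{\theta\})$ has law $\beta^{-|u|}$ for either sign, and $\xf'$ is an independent copy of the unconditioned sequence. Note that $\E\,e(u)=\theta$ and $\E|u|^2\le C$. Put $Y':=F_{k+1}(u)+\sum_{j\ge0}w_{k+1+|u|+j}\,\xf'_{j+1}$. Then
\[
Y=w_0+Y'\quad\text{for the sign }+,\qquad Y=\sum_{j=1}^{k-1}t_jw_j+e(u)w_k+Y'\quad\text{for the sign }-.
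\]
This gives the difference of the means. By (b), applied to a shift of $w$, we have $\Var(Y'\mid u)\le C$. By \eqref{eq:CS},
\[
\big|\E[Y'\mid u]-G_{k+1}\big|=\big|F_{k+1}(u)+G_{k+1+|u|}-G_{k+1}\big|\le C|u| .
\]
Hence $\Var Y'\le C$, and the bound on $\Var_\pm Y$ follows.\qedhere
\end{enumerate}
\end{proof}

\subsection{Extracting the coin tosses from an exact value}

We use a standard relation between correlation and mutual information.

\begin{lemma}\label{lem:info}
Let $\xi$ be uniform on $\{-1,1\}$. Let $Y$ be a real random variable whose conditional means given $\xi=1$ and $\xi=-1$ differ by $\eta$, and whose conditional variances are at most $\sigma^2$, $\sigma>0$. Then $I(\xi;Y)\ge\frac12\,\eta^2/(\eta^2+4\sigma^2)$.
\end{lemma}

\begin{proof}
Let $\varphi:=\E[\xi\mid Y]$. Pinsker's inequality gives $I(\xi;Y)\ge\frac12\E\varphi^2$. Furthermore,
\[
\eta^2/4=\big(\E[\varphi\,(Y-\E Y)]\big)^2\le\E\varphi^2\cdot\Var Y\le\E\varphi^2\cdot(\eta^2/4+\sigma^2).\qedhere
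\]
\end{proof}

Let $\mathcal K\subset H^2$ be the complex span of the sequences $(\alpha^{-j})_{j\ge0}$, where $\alpha$ runs over the conjugates of $\beta$ with $|\alpha|>1$. Let $\eta$ be the norm of the orthogonal projection of $\Psi$ onto $\mathcal K$.

\begin{lemma}\label{lem:entropy}
We have $\log(\rho_\beta/\beta)\ge c\,\beta^{-k}\min\{1,\eta^2\}$.
\end{lemma}

\begin{proof}
We may assume that $\eta>0$. Let $w$ be the projection divided by $\eta$, so that $\|w\|_2=1$ and $\langle\Psi,w\rangle=\eta$. The sequence $w$ is real, because $\Psi$ is real and $\mathcal K$ is stable under complex conjugation of sequences. Let $S:=v(\xf_{1:n})\in V_n$.

\begin{enumerate}
\item The variable $s$ is uniform on $[0,1]$, and given $S$ it lies in an interval of length $\beta^{-n}/(\beta-1)$. Comparing differential entropies,
\begin{equation}\label{eq:split}
\log\#V_n\ge H(S)=I(S;s)+H(S\mid s)\ge n\log\beta+\log(\beta-1)+H(S\mid s).
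\end{equation}

\item For $i\ge0$, let $\Gamma_i$ be the block beginning at position $i+1$ if $i$ is a boundary, and a blank symbol otherwise. The past $\Gamma_{<i}:=(\Gamma_0,\dots,\Gamma_{i-1})$ determines $\xf_{1:i}$, and whether $i$ is a boundary. Let $\xi_i$ be the sign of $\Gamma_i$ if $\Gamma_i$ is a special block, and $0$ otherwise. By the chain rule,
\begin{equation}\label{eq:chain}
H(S\mid s)\ge\sum_{i=0}^{n-k-1}I(\Gamma_i;S\mid s,\Gamma_{<i})\ge\sum_{i=0}^{n-k-1}I(\xi_i;S\mid s,\Gamma_{<i}).
\end{equation}

Almost surely, the event $A_i:=\{\xi_i\ne0\}$ occurs exactly when $i$ is a boundary and $\beta^i(s-v(\xf_{1:i}))\in J$. It is thus determined by $(s,\Gamma_{<i})$. Given $A_i$ and $\Gamma_{<i}$, the sequence $\xf_{i+1}\xf_{i+2}\cdots$ has the law of $\xf$ conditioned on $B_1$ being special. So \eqref{eq:uniform} shows that, given $A_i$, the sign $\xi_i$ is uniform and independent of $(s,\Gamma_{<i})$. Writing $I_{A_i}$ for mutual information under $\PP(\,\cdot\mid A_i)$, we obtain
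\begin{equation}\label{eq:cond}
I(\xi_i;S\mid s,\Gamma_{<i})=\PP(A_i)\,I_{A_i}\big(\xi_i;(S,s,\Gamma_{<i})\big).
\end{equation}

\item The pair $(S,\Gamma_{<i})$ determines $\sum_{j=0}^{n-i-1}\xf_{i+j+1}\beta^{-j}\in\Q(\beta)$. Applying the field embeddings, it determines the same sum with $\beta$ replaced by any conjugate. Since $w\in\mathcal K$, it determines
\[
Y_i:=\sum_{j=0}^{n-i-1}w_j\,\xf_{i+j+1}.
\]
For $i\le n-k-1$, this truncation of $w$ still has inner product $\eta$ with $\Psi$. By Lemmas~\ref{lem:response} and~\ref{lem:info}, the last factor in \eqref{eq:cond} is at least $I_{A_i}(\xi_i;Y_i)\ge c\min\{1,\eta^2\}$.

\item By \eqref{eq:law}, $\PP(A_i)=\beta^{-k-1}\PP(i\text{ is a boundary})$. By the elementary renewal theorem,
\[
\frac1n\sum_{i=0}^{n-k-1}\PP(A_i)\longrightarrow\frac{\beta^{-k-1}}{\E|B|}\ge c\,\beta^{-k}.
\]
We combine \eqref{eq:split}--\eqref{eq:cond}, divide by $n$, and let $n\to\infty$.\qedhere
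\end{enumerate}
\end{proof}

\subsection{A projection in the Hardy space}

It remains to bound $\eta$ from below. For this we need $\Phi$ to be invertible, in the following quantitative sense. Norms are taken on the unit circle, with normalized measure. The proof is in the appendix.

\begin{lemma}\label{lem:Phi}
The polynomial $\Phi$ has no zero in the closed unit disk, $\|1/\Phi\|_\infty\le Ck$, and $\|1/\Phi\|_2\le C$.
\end{lemma}

The next argument treats all conjugates at once through a Blaschke product. The same device produces the product of the unstable poles in control over noisy channels \cite{BMF}.

\begin{lemma}\label{lem:hardy}
Let $\sigma:=1-(\beta/\MM(\beta))^2$. Then $\eta^2\ge c\,\sigma\max\{k^{-2},\sigma\}$.
\end{lemma}

\begin{proof}
We may assume that $\sigma>0$. Let $\Theta$ be the finite Blaschke product with a simple zero at $1/\alpha$ for each conjugate $\alpha\ne\beta$ with $|\alpha|>1$. As $\beta$ is an algebraic integer, $|\Theta(0)|=\beta/\MM(\beta)$. Let $\Theta_0(z):=(1-\beta z)/(\beta-z)$ be the Blaschke factor vanishing at $1/\beta$.

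The set of conjugates is symmetric about the real axis. So $\mathcal K^\perp$ consists of the functions that vanish at $1/\alpha$ for every conjugate with $|\alpha|>1$. In other words, $\mathcal K^\perp=\Theta_0\Theta H^2$. Put $P(z):=(\beta-z)\Phi(z)$, so that $\Psi=\Theta_0P$. Multiplication by $\Theta_0$ is an isometry, hence
\[
\eta=\operatorname{dist}(\Psi,\Theta_0\Theta H^2)=\operatorname{dist}(P,\Theta H^2).
\]
Write $P=\Theta h+f$, with $h,f\in H^2$ and $\|f\|_2=\eta$. Since $|\beta-z|\ge2/5$ on the closed disk, Lemma~\ref{lem:Phi} also holds for $P$. In particular $1-f/P=\Theta h/P$ belongs to $\Theta H^2$.

The function $\kappa:=1-\overline{\Theta(0)}\,\Theta$ is orthogonal to $\Theta H^2$. It satisfies $\langle1,\kappa\rangle=\|\kappa\|_2^2=\sigma$ and $\|\kappa\|_\infty\le2$. Therefore
\[
\sigma=\langle f/P,\kappa\rangle\le\eta\,\|\kappa/P\|_2\le\eta\,\min\big\{\sqrt\sigma\,\|1/P\|_\infty,\ 2\|1/P\|_2\big\}\le C\eta\min\{k\sqrt\sigma,1\},
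\]
which is the claim.
\end{proof}

\subsection{Conclusion for all bases}\label{sec:end}

\begin{proof}[Proof of Theorem~\ref{thm:mahler}]
The upper bound follows from $\rho_\beta\le2$ and Lemma~\ref{lem:sep}. If $\beta$ is not an algebraic integer, then $\rho_\beta=2$, and $\log(\rho_\beta/\beta)=a\ge ab(a+b)/2$. Let $\beta$ be an algebraic integer.

\begin{enumerate}
\item Suppose that $\beta\ge7/5$. We have $\sigma\ge1-4^{-b}\ge3b/4$. By \eqref{eq:k}, $\beta^{-k}\ge ca$, and so $k^{-2}\ge c\,(5/7)^k\ge c\,\beta^{-k}\ge c'a$. Lemmas~\ref{lem:entropy} and~\ref{lem:hardy} give
\[
\log(\rho_\beta/\beta)\ge c\,ab\max\{a,b\}\ge\tfrac c2\,ab(a+b).
\]

\item Suppose that $\beta<7/5$. Let $m\ge2$ be the least integer with $\gamma:=\beta^m\ge7/5$. Then $\gamma<49/25$. We write $V_n(\gamma)$ for the set $V_n$ in base $\gamma$, and claim that
\begin{equation}\label{eq:small}
\log(\rho_\beta/\beta)\ge c\min\{\log\beta,\ b\}.
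\end{equation}

If $\beta\notin\Q(\gamma)$, the numbers $y+\beta y'$ with $y,y'\in V_n(\gamma)$ are distinct elements of $V_{mn}$. Hence $\rho_\beta^m\ge\rho_\gamma^2\ge\beta^{2m}$, which gives \eqref{eq:small}.

If $\beta\in\Q(\gamma)$, then $\beta$ and $\gamma$ have the same degree, and $\MM(\gamma)=\MM(\beta)^m$. From $V_n(\gamma)\subseteq V_{mn}$ we get $\rho_\beta^m\ge\rho_\gamma$. We apply (a) to $\gamma$, for which $\log(2/\gamma)\ge\log(50/49)$, and obtain
\[
\log(\rho_\beta/\beta)\ge\frac1m\log(\rho_\gamma/\gamma)\ge\frac cm\min\{1,mb\}.
\]
Since $m\log\beta<1$, this again gives \eqref{eq:small}.

If $\log\beta\ge c_0b/2$, then \eqref{eq:small} yields $\log(\rho_\beta/\beta)\ge cb$. Otherwise, \eqref{eq:BV} yields $\log(\rho_\beta/\beta)\ge c_0b-\log\beta\ge c_0b/2$. As $ab(a+b)\le2b$, the proof is complete.\qedhere
\end{enumerate}
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:Phi}}

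If $k=2$, then $\beta(\beta-1)<1$, so $\Phi(z)=1+(\beta-1)z$ with $\beta-1<0.62$. If $\beta^2(\beta-1)<1$, then $\Phi(z)=1+(\beta-1)z+\beta(\beta-1)z^2$ has negative discriminant. It factors as $(1-\lambda z)(1-\bar\lambda z)$ with $|\lambda|^2=\beta(\beta-1)<0.7$. In both cases $|\Phi|\ge c$ on the closed disk.

In the remaining case, $k\ge3$ and \eqref{eq:dj} holds. Then $(1-z)\Phi(z)=1-A(z)$, where
\[
A(z):=\sum_{j=1}^kp_jz^j,\qquad p_j:=d_{j-1}-d_j=(2-\beta)\beta^{j-1}\quad(j<k),\qquad p_k:=d_{k-1}.
\]
The $p_j$ are nonnegative and sum to $1$. So $|A|<1$ in the open disk, and $\Phi$ has no zero there. By \eqref{eq:dj}, $p_{k-1}>1/4$ and $p_{k-2}>1/8$. For $|z|=1$ it follows that
\begin{equation}\label{eq:A}
1-|A(z)|^2=\sum_{i<j}p_ip_j|z^i-z^j|^2\ge\tfrac1{32}|1-z|^2 .
\end{equation}
Hence $|\Phi(z)|\ge(1-|A(z)|)/|1-z|\ge|1-z|/64$ for $z\ne1$ on the circle. If $|1-z|\le1/k$, then $\operatorname{Re}z^j\ge0$ for all $j<k$, and so $\operatorname{Re}\Phi(z)\ge d_0=1$. Thus $|\Phi|\ge1/(64k)$ on the whole circle.

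Finally, for $z\ne1$ on the circle, \eqref{eq:A} gives
\[
\frac1{|\Phi(z)|^2}\le32\,\frac{1-|A(z)|^2}{|1-A(z)|^2}=32\operatorname{Re}\frac{1+A(z)}{1-A(z)} .
\]
The function $\operatorname{Re}\frac{1+A}{1-A}$ is positive and harmonic in the open disk, and equals $1$ at the origin. By Fatou's lemma, its mean on the circle is at most $1$. Therefore $\|1/\Phi\|_2^2\le32$.\qed

\begin{thebibliography}{99}

\bibitem{AB} V.~Abadie and H.~B\"olcskei, Algorithmic complexity of $\beta$-expansions and application to A/D conversion, arXiv:2405.03816.

\bibitem{AK} S.~Akiyama and V.~Komornik, Discrete spectra and Pisot numbers, \emph{J. Number Theory} 133 (2013), 375--390.

\bibitem{BF} D.~Berend and C.~Frougny, Computability by finite automata and Pisot bases, \emph{Math. Systems Theory} 27 (1994), 275--282.

\bibitem{BMF} J.~H. Braslavsky, R.~H. Middleton and J.~S. Freudenberg, Feedback stabilization over signal-to-noise ratio constrained channels, \emph{IEEE Trans. Automat. Control} 52 (2007), 1391--1403.

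\bibitem{BV} E.~Breuillard and P.~P. Varj\'u, Entropy of Bernoulli convolutions and uniform exponential growth for linear groups, \emph{J. Anal. Math.} 140 (2020); arXiv:1510.04043.

\bibitem{CA} S.~A. Cook and S.~O. Aanderaa, On the minimum computation time of functions, \emph{Trans. Amer. Math. Soc.} 142 (1969), 291--314.

\bibitem{DDGV} I.~Daubechies, R.~A. DeVore, C.~S. G\"unt\"urk and V.~A. Vaishampayan, A/D conversion with imperfect quantizers, \emph{IEEE Trans. Inform. Theory} 52 (2006), 874--885.

\bibitem{Fe} D.-J. Feng, On the topology of polynomials with bounded integer coefficients, \emph{J. Eur. Math. Soc.} 18 (2016); arXiv:1109.1407.

\bibitem{FS} M.~J. Fischer and L.~J. Stockmeyer, Fast on-line integer multiplication, \emph{J. Comput. System Sci.} 9 (1974), 317--331.

\bibitem{FP} C.~Frougny and E.~Pelantov\'a, Two applications of the spectrum of numbers, arXiv:1512.04234.

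\bibitem{Ga} A.~M. Garsia, Arithmetic properties of Bernoulli convolutions, \emph{Trans. Amer. Math. Soc.} 102 (1962), 409--432.

\bibitem{HH} D.~Harvey and J.~van der Hoeven, Integer multiplication in time $O(n\log n)$, \emph{Ann. of Math.} 193 (2021), 563--617.

\bibitem{LV} M.~Li and P.~Vit\'anyi, \emph{An Introduction to Kolmogorov Complexity and Its Applications}, 3rd ed., Springer, 2008.

\bibitem{Me} P.~Mercat, Semi-groupes fortement automatiques, \emph{Bull. Soc. Math. France} 141 (2013).

\bibitem{Pa} W.~Parry, On the $\beta$-expansions of real numbers, \emph{Acta Math. Acad. Sci. Hungar.} 11 (1960), 401--416.

\bibitem{PFM} M.~S. Paterson, M.~J. Fischer and A.~R. Meyer, An improved overlap argument for on-line multiplication, Technical Memo MIT-LCS-TM-040, 1974.

\bibitem{PD} M.~P\u{a}tra\c{s}cu and E.~D. Demaine, Logarithmic lower bounds in the cell-probe model, \emph{SIAM J. Comput.} 35 (2006), 932--963.

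\bibitem{Sh} P.~Shmerkin, On Furstenberg's intersection conjecture, self-similar measures, and the $L^q$ norms of convolutions, \emph{Ann. of Math.} 189 (2019); arXiv:1609.07802.

\bibitem{SS} N.~Sidorov and B.~Solomyak, On the topology of sums in powers of an algebraic number, \emph{Acta Arith.} 149 (2011), 337--346.

\end{thebibliography}

\end{document}
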